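# Multilevel Markov chain Monte Carlo without likelihood scaling: Bayesian inversion at a cost linear in the number of observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multilevel Markov chain Monte Carlo (MCMC) for inferring a Young's modulus field from $N$ noisy displacement measurements. In two dimensions, Vanmechelen, Lombaert and Samaey bound the cost of a root mean squared error $\varepsilon$ by $O(\varepsilon^{-3-\delta})$, for fixed $N$ and with the data misfit divided by $N$. We treat the unscaled likelihood and let $N$ grow. For a clamped beam with full-field data and a sufficiently smooth Matérn prior, we construct an estimator of cost $O(N+N^{-\kappa}\varepsilon^{-2})$ with $\kappa>0$. With high probability over the noise, this bound holds for all $\varepsilon$ at once. It includes data processing, initialisation, burn-in and all finite element solves. At $\varepsilon=N^{-1/2}$ the cost is linear in $N$, and we show that this is nearly optimal.

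## 1. Introduction

In Bayesian inversion, an unknown parameter $\theta\in\mathbb R^{\mathbb N}$ of a partial differential equation (PDE) is given a prior $\pi$ and conditioned on $N$ noisy measurements of the solution. This produces the posterior
$$
\rho(d\theta)\propto e^{-\Phi(\theta)}\pi(d\theta),
$$
where $\Phi$ is the data misfit. The $\varepsilon$-cost of a method is the work it needs to compute a posterior expectation $\rho(Q)$ with root mean squared error $\varepsilon$.

Multilevel MCMC lowers this cost by taking most samples on coarse meshes [2, 3]. The cost theorem of Dodwell et al. [2] has been extended to general independence proposals [4], and the bias from finite subsampling is studied in [5]. Estimators that compare levels by reweighting have a faster variance decay [3, 6, 7]. All these analyses keep the data fixed. Their constants typically involve the reciprocal of the evidence, which is exponentially small in $N$.

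Techniques such as digital image correlation make $N$ very large. For this situation, Vanmechelen, Lombaert and Samaey [1] use fewer observations on coarse levels and divide the misfit by the number of observations used. Their main theorem [1, Section 4.2] gives the cost $O(\varepsilon^{-3-\delta})$ in two dimensions with an optimal solver, again for fixed $N$. On the finest level, their likelihood is the $1/N$-th power of that of the noise model. Without this scaling, the posterior concentrates in more and more directions as $N$ grows.

The concentrating regime has been studied for single-level Langevin methods. Nickl and Wang [8] obtain a cost polynomial in $N$ for a Schrödinger model, and [9, 10] treat further models given a warm start. Wang [11] constructs such a start for Darcy flow. He obtains point estimates in $o(N^2)$ operations, and posterior means in a number of iterations that is an unspecified power of $N$. The posterior guarantees in [8, 11] concern truncated priors and accuracies $\varepsilon\ge N^{-P}$, and they use exact forward solves.

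Our main result, Theorem 4.8, gives the $\varepsilon$-cost
$$
\mathcal C_\varepsilon\le C\,(N+N^{-\kappa}\varepsilon^{-2}),\qquad 0<\varepsilon<1, \tag{1.1}
$$
for the unscaled posterior under a fixed infinite-dimensional prior. The constants $C$ and $\kappa>0$ do not depend on $N$ or $\varepsilon$. Thus, after $O(N)$ work on the data, more observations lower the bound on the sampling cost.

The result needs stronger assumptions than [1]. We use data on the whole beam, a nonzero self-weight, a modulus that is bounded below and known at the clamps, and a large Matérn smoothness. High smoothness is also required for the posterior results in [9, 11]. In the original setting of [1], our estimator costs $O(\varepsilon^{-2-\delta})$ in two dimensions (Corollary 4.7).

Section 2 specifies the model and Section 3 the method. Section 4 contains the cost theorems, their proofs and a lower bound.

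## 2. Model setup

We describe the beam in Subsection 2.1, the data in Subsection 2.2 and the prior in Subsection 2.3. The $L^2(D)$ norm and inner product are written $\|\cdot\|$ and $(\cdot,\cdot)$.

### 2.1. Forward problem

The beam $D=(0,l_1)\times(0,l_2)$ is clamped on its vertical edges $\Gamma_D$. It carries a constant body force $f\ne0$ and a piecewise constant traction $f_\Gamma$ on its horizontal edges $\Gamma_N$. We assume $f_\Gamma\cdot f\ge0$, as holds for self-weight together with a downward line load.

Let $V=\{v\in H^1(D)^2:v|_{\Gamma_D}=0\}$, with the $H^1$ norm. Let $\mathcal Ev$ be the symmetric gradient, and $\mathbb C$ the isotropic elasticity tensor with unit Young's modulus and a Poisson ratio in $(0,1/2)$. For a modulus $a$, the displacement $u\in V$ solves
$$
B_a(u,v):=\int_D a\,\mathbb C\mathcal Eu:\mathcal Ev=\int_D f\cdot v+\int_{\Gamma_N}f_\Gamma\cdot v=:\Lambda(v),\qquad v\in V. \tag{2.1}
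$$

We use one regularity theorem [12]. On a polygon whose angles are less than $\pi$, the mixed problem for the constant-coefficient Lamé system, with body force in $L^2$ and traction in $H^{1/2}$ on each Neumann edge, has its solution in $H^{3/2+\epsilon_0}$ for some $\epsilon_0>0$. By the closed graph theorem and interpolation with the energy estimate, there are $s\in(1/2,1)$ and $s'\in(0,1/2)$ such that the solution $w$ for $a=1$ and loads $F,F_\Gamma$ satisfies
$$
\|w\|_{H^{1+s}}\le C\big(\|F\|+\|F_\Gamma\|_{H^{s'}(\Gamma_N)}\big). \tag{2.2}
$$
Piecewise constant tractions belong to $H^{s'}$.

### 2.2. High-resolution observations

A *dyadic grid* divides $D$ into $2^j\times2^j$ congruent rectangles. The pixels form such a grid with $N$ cells. We observe the pixel averages of the true displacement $u^\dagger$, with independent $\mathcal N(0,\sigma^2I_2)$ errors. The variance $\sigma^2$ is fixed.

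Let $P$ be the $L^2$ projection onto pixelwise constant fields, and put $n=N/(\sigma^2|D|)$. Viewed as such a field, the data and the resulting misfit are
$$
y=Pu^\dagger+n^{-1/2}\eta,\qquad \Phi(\theta)=\tfrac n2\|y-Pu(\theta)\|^2, \tag{2.3}
$$
where $\eta$ is standard Gaussian in the $2N$-dimensional range of $P$. This is the exact negative log-likelihood, up to a constant.

### 2.3. Karhunen–Loève representation

Let $(\lambda_j,e_j)$ be the eigenpairs of a Matérn covariance of smoothness $\nu$ on $D$. Fix $\chi\in C^\infty(\overline D)$ vanishing on $\Gamma_D$. It may equal one outside thin strips at the clamps. Under $\pi$ the $\theta_j$ are independent and standard normal, and
$$
g(\theta)=\sum_{j\ge1}\theta_j\psi_j,\qquad \psi_j=\chi\sqrt{\lambda_j}\,e_j,\qquad a(\theta)=T(g(\theta)).
$$
The sum of the first $M$ terms is $g_M$. We assume that $T\in C^\infty(\mathbb R)$, that $\inf T>0$ and $T'>0$, and that $T$ and its first three derivatives grow at most polynomially.

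This covers uniform fields, and Gamma fields shifted by any positive constant. Indeed, if $T_0$ is the Gamma transformation of shape $k_0$ and unit scale, then $T_0$ and $\varrho=T_0'/T_0$ grow polynomially by Mills' ratio, and $\varrho'=\varrho\,(T_0\varrho-k_0\varrho-x)$.

Put $|\theta|_*^2=\sum_jj^{-2}\theta_j^2$ and $\langle\theta\rangle=1+|\theta|_*$. Then
$$
\int e^{|\theta|_*^2/4}\,d\pi=\prod_j\big(1-\tfrac1{2j^2}\big)^{-1/2}<\infty. \tag{2.4}
$$
The ground truth is any $\theta^\dagger$ with $|\theta^\dagger|_*\le K_0$. Almost every prior draw satisfies this for some $K_0$. A dagger denotes evaluation at $\theta^\dagger$.

The quantity of interest is $Q=\mathcal Q(a,u)$, with $\mathcal Q$ Lipschitz on $C(\overline D)\times L^2(D)^2$. An example is the average stiffness of a subregion, as used in [1].

## 3. Multilevel Markov chain Monte Carlo with unscaled full-field data

Subsection 3.1 defines the estimator for a general proposal. Subsection 3.2 explains how the data enter the likelihood and the proposal, and Subsection 3.3 relates the construction to earlier methods.

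### 3.1. Multilevel MCMC

Level $\ell$ uses bilinear elements on a dyadic grid with $R_\ell=4^\ell R_0$ cells, and $M_\ell$ terms of the expansion. With $I_\ell$ the nodal interpolation operator, put $a_\ell=I_\ell T(g_{M_\ell})$. Let $u_\ell$ be the Galerkin solution for this coefficient, and set
$$
Q_\ell=\mathcal Q(a_\ell,u_\ell),\qquad \Phi_\ell=\tfrac n2\|y-Pu_\ell\|^2,\qquad \rho_\ell\propto e^{-\Phi_\ell}\pi .
$$
With the conventions $\Phi_{-1}=\Phi_0$ and $Q_{-1}=Q_0$, define the probability measures $\mu_\ell$ and functions $t_\ell$ by
$$
\mu_\ell\propto(e^{-\Phi_\ell}+e^{-\Phi_{\ell-1}})\,\pi,\qquad t_\ell=\tanh\tfrac12(\Phi_{\ell-1}-\Phi_\ell).
$$
Then $\rho_\ell\propto(1+t_\ell)\mu_\ell$ and $\rho_{\ell-1}\propto(1-t_\ell)\mu_\ell$. For $\ell\ge1$ this gives
$$
Y_\ell:=\rho_\ell(Q_\ell)-\rho_{\ell-1}(Q_{\ell-1})
=\frac{\mu_\ell((1+t_\ell)Q_\ell)}{1+\mu_\ell(t_\ell)}-\frac{\mu_\ell((1-t_\ell)Q_{\ell-1})}{1-\mu_\ell(t_\ell)}. \tag{3.1}
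$$
Let $q$ be a proposal distribution whose density $dq/d\pi$ is positive and depends only on the first $M_0$ coordinates. Put $w_\ell=d\mu_\ell/dq$.

> **Algorithm 1.** The inputs are a finest level $L$, chain lengths $J_\ell$ and a burn-in $J_*$. For $\ell=0,\dots,L$:
>
> 1. Draw $\theta^0\sim q$.
> 2. For $i=1,\dots,J_*+J_\ell$, draw $X^i\sim q$ and $U^i$ uniform on $(0,1)$. Set $\theta^i=X^i$ if $U^iw_\ell(\theta^{i-1})\le w_\ell(X^i)$, and $\theta^i=\theta^{i-1}$ otherwise.
> 3. Let $\hat\mu_\ell$ be the empirical measure of the last $J_\ell$ states. For $\ell=0$, set $\hat Y_0=\hat\mu_0(Q_0)$. For $\ell\ge1$, let $\hat Y_\ell$ be (3.1) with $\hat\mu_\ell$ in place of $\mu_\ell$ if $|\hat\mu_\ell(t_\ell)|\le1/2$, and zero otherwise.
>
> Return $\hat Q=\sum_\ell\hat Y_\ell$.

Level $\ell$ needs only the first $M_\ell$ coordinates, and it needs $w_\ell$ only up to a constant factor.

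### 3.2. Incorporation of high-resolution data

For small parameters $\delta,\tau>0$, fixed in Section 4, we take
$$
R_0=\min\{4^j:4^{js}\ge n^{1/2+\delta}\},\qquad M_\ell=\lceil R_\ell^\tau\rceil,\qquad m=M_0. \tag{3.2}
$$

#### 3.2.1. Level-dependent data without loss

Suppose $R_\ell<N$, and expand
$$
\|y-Pv\|^2=\|y\|^2-2(y,v)+\|Pv\|^2
$$
for a finite element function $v$. The middle term requires only the inner products of $y$ with the nodal basis. Multigrid restriction provides these on all such levels in $O(N)$ operations in total. The last term is a sum over the elements of one quadratic form in eight nodal values, which is computed once per level.

After this preprocessing, $\Phi_\ell$ is obtained exactly from $u_\ell$ in $O(R_\ell)$ operations. For $R_\ell\ge N$, direct evaluation has the same cost.

#### 3.2.2. A pilot estimate

Let $\bar P$ be the projection onto piecewise constants on a dyadic grid with $\asymp n^{9/10}$ cells. Define the cutoff
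$$
\omega(x)=\prod_{i=1}^2\min\{1,\ n^{3/10}x_i,\ n^{3/10}(l_i-x_i)\}.
$$
Let $\mathcal P_j$ be the polynomials of degree at most $j$ in each variable, and $\mathcal P_j^0$ those vanishing on $\Gamma_D$. We estimate $B_b(u^\dagger,\phi f)$ by
$$
\hat B_b(\phi)=-\big(\bar Py,\ \nabla\cdot(\omega\,b\,\mathbb C\mathcal E(\phi f))\big).
$$
The pilot estimate $\hat a$ minimises
$$
\operatorname{Res}(b)=\sup\big\{|\hat B_b(\phi)-\Lambda(\phi f)|:\ \phi\in\mathcal P^0_{2m},\ \|\phi\|=1\big\}
$$
over $b\in T(0)+\mathcal P_m^0$. This is a linear least squares problem. Put $\hat g=T^{-1}(\hat a)$ at the level-0 nodes. Lemma 4.5 shows that this is defined with high probability. If it is not, take $\hat g=0$.

#### 3.2.3. Proposal moves

Let $\mathcal U(h)$ be the level-0 solution for the coefficient $I_0T(h)$. Define
$$
\tilde u(\theta)=\mathcal U(\hat g)+\mathcal U'(\hat g)\big(g_m(\theta)-\hat g\big),\qquad
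\tilde\Phi=\tfrac n2\|y-P\tilde u\|^2,\qquad \tilde\rho\propto e^{-\tilde\Phi}\pi,
$$
and take
$$
q=\tfrac12(\tilde\rho+\pi). \tag{3.3}
$$
The map $\tilde u$ is affine, and $m+2$ linear solves determine it. Hence $\tilde\rho$ is an explicit Gaussian measure. After one Cholesky factorisation, drawing from $q$ and evaluating $dq/d\pi$ take $O(m^2+M_\ell)$ operations.

### 3.3. Comparison to related methods

Several ingredients have precedents.

- Sampling a measure that dominates two consecutive levels and then reweighting follows Jasra et al. [6].
- Gaussian approximations are known to give noise-robust importance sampling in fixed dimension [13], and (3.3) is a defensive mixture [14].
- Linearising at a pilot estimate is the classical one-step idea of Le Cam.
- The pilot is a virtual fields estimator [15], close in spirit to the plug-in initialiser of [11].
- The test function in (4.3) below adapts the scalar argument of Bonito et al. [16].
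- The coupling of independence samplers by common proposals is standard. See [17] for unbounded weights.

The new step is to control the weights and the level differences on the whole parameter space, uniformly in $N$ and $\ell$, starting from a mesh with far fewer than $N$ cells.

## 4. Convergence analysis

Subsection 4.1 collects estimates for the PDE and the noise. Subsection 4.2 states the cost theorems and then verifies their assumptions.

**Cost model.** Real arithmetic, scalar random numbers and point evaluations of elementary functions and of $T,T',T^{-1},\psi_j$ have unit cost. As in assumption M4 of [1], a linear solve and an evaluation of $\mathcal Q$ on a grid with $R$ cells cost $O(R^\gamma)$. For the beam we assume $1\le\gamma<2s$, which includes optimal solvers because $s>1/2$.

**Parameters.** Fix $0<\kappa<1-\gamma/(2s)$. Choose $\delta\in(0,1/10]$ so small that
$$
\frac{\gamma+\delta}{s-\delta}+\delta\le2,\qquad \frac{(1/2+\delta)(\gamma+\delta)}s+3\delta\le1-\kappa. \tag{4.1}
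$$
For large $N$ we then have $n^{1/2}\le R_0\le n$ and $n^{\tau/2}\le m\le2n^\tau$.

The letter $c$ denotes exponents that depend only on $T$. Finitely many of them occur. The constants $C$, and those hidden in $\lesssim$, may depend on the model, on $K_0,\delta,\tau,\nu$ and on a moment order $p$. They never depend on $N,\ell,\varepsilon,\theta,\theta^\dagger$ or $\eta$. We write
$$
X\preceq Y\quad\text{for}\quad X\lesssim m^cY .
$$
Put $k=\lfloor\nu/2\rfloor-2$. We first take $\tau\le\delta$ small and then $\nu$ large, so that for all large $N$ and each exponent $c$ that occurs, including $c=1$,
$$
m^c\le n^{\delta/2},\qquad m^{4-k}\le n^{-c},\qquad \tau k\ge1. \tag{4.2}
$$
All statements about the beam are for sufficiently large $N$.

### 4.1. Strong convergence and stability of PDE solution

#### 4.1.1. Technical lemmas

**Lemma 4.1.** *We have $\|g(\theta)\|_{H^k}\lesssim|\theta|_*$ and $\|g(\theta)-g_M(\theta)\|_\infty\lesssim M^{-k}|\theta|_*$.*

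*Proof.* The Matérn eigenvalues satisfy $\lambda_j\lesssim j^{-\nu-1}$ [18]. The functions $\sqrt{\lambda_j}e_j$ have unit norm in the reproducing kernel space, which is $H^{\nu+1}(D)$ with an equivalent norm [19]. Interpolation gives $\|\psi_j\|_{H^t}\lesssim j^{-(\nu+1-t)/2}$ for $0\le t\le\nu+1$. By Cauchy–Schwarz,
$$
\|g-g_M\|_{H^t}^2\lesssim|\theta|_*^2\sum_{j>M}j^{1+t-\nu}.
$$
Take $t=k$ and $M=0$ for the first claim, and $t=2$ for the second. ∎

In particular $\|a(\theta)\|_{C^2}\lesssim\langle\theta\rangle^c$, since $k\ge4$.

**Lemma 4.2.** *Put $H=(\langle\theta\rangle+\langle\theta'\rangle)^c$. Then:*

- *(a) $\|u\|_V+\|u_\ell\|_V\lesssim1$ and $\|u\|_{H^{1+s}}\lesssim\langle\theta\rangle^c$.*
- *(b) $\|a-a_\ell\|_\infty+\|u-u_\ell\|\lesssim\langle\theta\rangle^cR_\ell^{-s}$.*
- *(c) $\|a(\theta)-a(\theta')\|_\infty+\|u(\theta)-u(\theta')\|_V\lesssim H\|g(\theta)-g(\theta')\|_\infty$.*
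- *(d) $\|u_\ell(\theta)-u_\ell(\theta')\|_V\lesssim H(\max_{j\le M}|\theta_j-\theta'_j|+M^{-k})$ for every $M\ge1$. The term $M^{-k}$ can be omitted if $M\ge M_\ell$.*

*Proof.* All coefficients are at least $\inf T$. By Korn's inequality, the exact and Galerkin solutions are bounded in $V$ and are uniformly Lipschitz functions of the coefficient in $L^\infty$. The operator $I_\ell$ is a contraction in the supremum norm. With Lemma 4.1, this gives (c), (d) and the first part of (a).

Let $w$ solve (2.1) with loads $F,F_\Gamma$. Testing with $v/a$ shows that $w$ solves the problem with coefficient one, body force $(F+\mathbb C\mathcal Ew\,\nabla a)/a$ and traction $F_\Gamma/a$. Thus (2.2) holds for the coefficient $a(\theta)$ with an extra factor $\langle\theta\rangle^c$. This completes (a), and it also applies to the dual problem with an $L^2$ load.

For the coefficient $a$, Céa's lemma and the Aubin–Nitsche argument now give a Galerkin error $\lesssim\langle\theta\rangle^cR_\ell^{-s}$ in $L^2$. Finally,
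$$
\|a-a_\ell\|_\infty\lesssim\langle\theta\rangle^c(R_\ell^{-1}+M_\ell^{-k})\lesssim\langle\theta\rangle^cR_\ell^{-1},
$$
and the Lipschitz dependence on the coefficient gives (b). ∎

#### 4.1.2. Stability of the inverse problem

Let $z\in C^1(\overline D)$ vanish on $\Gamma_D$. Since $f$ is constant, $z\,\mathcal E(zf)=\frac12\mathcal E(z^2f)$. Using (2.1) and $f_\Gamma\cdot f\ge0$, we obtain
$$
B_{za^\dagger}(u^\dagger,zf)=\tfrac12B_{a^\dagger}(u^\dagger,z^2f)=\tfrac12\Lambda(z^2f)\ge\tfrac12|f|^2\|z\|^2. \tag{4.3}
$$
This inequality needs no lower bound on the strain.

**Proposition 4.3.** *If $|\theta|_*\le m^2$, then $\|g(\theta)-g^\dagger\|_\infty\preceq\|P(u(\theta)-u^\dagger)\|+n^{-1}$.*

*Proof.* Put $h=g-g^\dagger$, $v=u-u^\dagger$ and $z=1-a/a^\dagger$. Then $z$ vanishes on $\Gamma_D$, and
$$
z=-\frac h{a^\dagger}\int_0^1T'(g^\dagger+\lambda h)\,d\lambda .
$$
Together with Lemma 4.2(c), this gives $\|z\|_{H^2}+\|v\|_V\preceq\|h\|_{H^2}$. Since $T'>0$ and $g^\dagger$ is bounded, $|z|\gtrsim\min(|h|,1)$ pointwise. Hence $\|h\|\preceq\|z\|$.

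Equation (2.1) gives $B_{za^\dagger}(u^\dagger,zf)=B_a(v,zf)$. Integrate by parts to remove the derivative from $v$, and use the trace inequality $\|v\|_{L^2(\partial D)}^2\lesssim\|v\|\|v\|_V$. By (4.3),
$$
\|z\|^2\lesssim\|a\|_{C^1}\|z\|_{H^2}\|v\|^{1/2}\|v\|_V^{1/2},\qquad\text{so}\qquad\|h\|^4\preceq\|v\|\,\|h\|_{H^2}^3. \tag{4.4}
$$

Now use the interpolation inequality $\|h\|_{H^2}\lesssim m^2\|h\|+m^{2-k}\|h\|_{H^k}$. If the second term is the larger one, then $\|h\|_{H^2}\lesssim m^{4-k}\le n^{-1}$. Otherwise $\|h\|_{H^2}\preceq\|h\|$, and (4.4) and the Poincaré inequality on the pixels give
$$
\|h\|_{H^2}\preceq\|v\|\lesssim\|Pv\|+n^{-1/2}\|v\|_V\preceq\|Pv\|+n^{-1/2}\|h\|_{H^2}.
$$
The last term is absorbed by (4.2). In both cases the claim follows from $H^2\subset L^\infty$. ∎

#### 4.1.3. Noise and pilot estimate

Put $G_\ell(\theta)=\sqrt n\,P(u_\ell(\theta)-u^\dagger)$. Let $\mathcal V$ be the space of fields $\nabla\cdot(\omega\Sigma)$, where $\Sigma$ is a matrix with entries in $\mathcal P_{3m}$. Its dimension is $O(m^2)$.

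**Lemma 4.4.** *With probability at least $1-\exp(-N^{\tau/2})$, all of the following hold.*

- *(a) $\|\eta\|\lesssim\sqrt n$. Moreover, $|(\eta,v)|\lesssim m\|v\|_V$ for $v\in V$, and $|(\eta,\bar Pv)|\lesssim m\|v\|$ for $v\in\mathcal V$.*
- *(b) $|(\eta,G_\ell)|\lesssim m(\|G_\ell\|+1)$ for all $\ell\ge0$ and $|\theta|_*\le n$.*
- *(c) $|(\eta,G_\ell-G_{\ell-1})|\lesssim M_\ell(\|G_\ell-G_{\ell-1}\|+R_\ell^{-1})$ for all $\ell\ge1$ and $|\theta|_*\le n$.*

*Proof.* Part (a) bounds three seminorms of $\eta$, each of which is 1-Lipschitz. The first has second moment $2N$, and the third has second moment at most $\dim\mathcal V$. For the second, the second moment is at most the sum of the $2N$ largest eigenvalues of $(I-\Delta)^{-1}$ with Neumann conditions, which is $O(\log N)$. Gaussian concentration gives (a) outside an event of probability $O(e^{-m^2})$.

Suppose that a deterministic set has an $\epsilon$-net with at most $e^{M^2}$ points. By a union bound, outside an event of probability $2e^{-M^2}$ we have $|(\eta,v)|\le2M\|v\|$ on the net. On the whole set it follows that
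$$
|(\eta,v)|\le2M(\|v\|+\epsilon)+\epsilon\|\eta\|.
$$

For (c), take $\epsilon=n^{-1/2}R_\ell^{-1}$. By Lemma 4.2(d), a grid in the first $M_\ell$ coordinates yields a net whose log-cardinality is $O(M_\ell\log R_\ell)\le M_\ell^2$.

For (b), take $\epsilon\asymp n^{-1/2}$. By Lemma 4.2(d) with $M=m$ and by (4.2), each level has a net of log-cardinality $O(m\log n)$. By Lemma 4.2(b), all $u_\ell$ with $\ell\ge C\log n$ are within $n^{-1}$ of $u$. So $O(\log n)$ of these nets cover all levels, and we may take $M=m$.

The total failure probability is $\lesssim\sum_\ell e^{-M_\ell^2}\lesssim\exp(-n^\tau)$. ∎

From now on, we fix data for which the conclusions of Lemma 4.4 hold.

**Lemma 4.5.** *The function $\hat g=T^{-1}(\hat a)$ is defined on $\overline D$, and $\|\hat g-g^\dagger\|_\infty\preceq n^{-3/10}$.*

*Proof.* By the Markov and Nikolskii inequalities, $\|\phi\|_{C^2}\preceq\|\phi\|$ on $\mathcal P_{2m}$. Let $b\in\mathcal P_m$ and $\phi\in\mathcal P_{2m}^0$, and put $\Sigma=b\,\mathbb C\mathcal E(\phi f)$ and $v=\nabla\cdot(\omega\Sigma)$. Then $\|\Sigma\|_{C^1}\preceq\|b\|\|\phi\|$ and $\|v\|\lesssim n^{3/20}\|\Sigma\|_{C^1}$. Integration by parts gives
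$$
\hat B_b(\phi)-B_b(u^\dagger,\phi f)=(u^\dagger-\bar Pu^\dagger,v)-n^{-1/2}(\eta,\bar Pv)-\int_D(1-\omega)\,\Sigma:\nabla u^\dagger .
$$
The first two terms are $\lesssim(n^{-9/20}+mn^{-1/2})\|v\|$. The integrand of the third is supported in boundary strips of width $n^{-3/10}$. Since $\nabla u^\dagger\in H^s$ with $s>1/2$, its traces on lines parallel to the edges are uniformly bounded in $L^2$. The third term is therefore $\lesssim n^{-3/10}\|\Sigma\|_\infty$. Altogether,
$$
|\hat B_b(\phi)-B_b(u^\dagger,\phi f)|\preceq n^{-3/10}\|b\|\|\phi\|. \tag{4.5}
$$

The norm of $a^\dagger$ in $C^{k-2}$ is bounded. By Jackson's theorem and (4.2), there are $b^\circ,b^\bullet\in\mathcal P_m$ with
$$
\|b^\circ-a^\dagger\|_\infty+\|b^\bullet-1/a^\dagger\|_\infty\lesssim n^{-1}.
$$
After subtracting a correction of size $O(n^{-1})$ that is linear in $x_1$, we may assume $b^\circ\in T(0)+\mathcal P_m^0$. By (4.5) and (2.1), $\operatorname{Res}(\hat a)\le\operatorname{Res}(b^\circ)\preceq n^{-3/10}$. Hence $b=\hat a-b^\circ\in\mathcal P^0_m$ satisfies $|\hat B_b(\phi)|\preceq n^{-3/10}\|\phi\|$ on $\mathcal P_{2m}^0$.

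Take $\phi=b^\bullet b$. Then $\|\phi\|\asymp\|b\|$ and $\|b-\phi a^\dagger\|_\infty\preceq n^{-1}\|b\|$. By (4.3) and (4.5),
$$
\|b\|^2\lesssim B_{\phi a^\dagger}(u^\dagger,\phi f)\preceq n^{-3/10}\big(\|b\|+\|b\|^2\big).
$$
Absorbing the last term gives $\|b\|_\infty\preceq\|b\|\preceq n^{-3/10}$. So $\hat a$ takes values in a fixed compact subset of the range of $T$, on which $T^{-1}$ is Lipschitz. ∎

### 4.2. Cost of multilevel MCMC estimator

#### 4.2.1. Main theorem: cost uniform in the number of observations

We first give a cost bound for general $\Phi_\ell$, $Q_\ell$ and $q$. In [1, 2] the error of the Markov chain averages is covered by assumption M3. Here it is derived, with the burn-in counted in the cost.

**Theorem 4.6.** *Let $\alpha,\gamma'>0$, $S\in(0,1]$ and $Q_*\in\mathbb R$. Suppose that $\rho_\ell(Q_\ell)\to\rho(Q)$. Suppose also that for every $p\in[1,\infty)$ there is a $K_p$ such that, for all $\ell\ge0$:*

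- *H1. $\|w_\ell\|_{L^p(\mu_\ell)}\le K_p$.*
- *H2. $\|Q_j-Q_*\|_{L^p(\mu_\ell)}\le K_pS$ and $\|Q_j-Q_*\|_{L^p(q)}\le K_p$ for $j=\ell-1,\ell$.*
- *H3. $|\mu_\ell(t_\ell)|\le1/4$ and $\|t_\ell\|_{L^p(\mu_\ell)}+S^{-1}\|Q_\ell-Q_{\ell-1}\|_{L^p(\mu_\ell)}\le K_p4^{-\alpha\ell}$.*
- *H4. One step on level $\ell$ costs at most $\mathcal C_04^{\gamma'\ell}$.*

*Then for all $\delta>0$ and $\varepsilon\in(0,1)$, the inputs of Algorithm 1 can be chosen so that $\mathbb E(\hat Q-\rho(Q))^2\le\varepsilon^2$, at a cost of at most*
$$
C\,\mathcal C_0\big(x^2+\varepsilon^{-\delta}x^{\gamma'/\alpha}\big),\qquad x=1+S/\varepsilon .
$$
*The constant $C$ depends only on $\alpha,\gamma',\delta$ and the $K_p$.*

*Proof.* The error is unchanged if the same constant is subtracted from $Q$ and all $Q_\ell$, so let $Q_*=0$. In Steps 1–4 we drop the level from $\mu$, $w$ and $t$.

*Step 1: coupling.* Run two chains $\theta^i,\bar\theta^i$ with the same $X^i$ and $U^i$. Their initial states are independent, each with law $q$ or $\mu$. Put
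$$
W=\max\{w(\theta^0),w(\bar\theta^0)\},\qquad\zeta=\min\{i\ge1:U^iW\le w(X^i)\}.
$$
Every proposal before time $\zeta$ has weight less than $W$. Both chains therefore accept at time $\zeta$ and agree from then on. Given $W$, the time $\zeta$ is geometric. By Jensen's inequality, its success probability is
$$
q\big(\min\{1,w/W\}\big)\ge\mu\Big(\frac1{W+w}\Big)\ge\frac1{W+\mu(w)} .
$$
By H1 and the identity $q(w^{p+1})=\mu(w^p)$, every moment of $\zeta$ is bounded.

*Step 2: stationary averages.* Let both initial states have law $\mu$, and let $\mathsf K$ be the transition operator. For $F\in L^8(\mu)$,
$$
\mathsf K^iF(\theta^0)-\mu(F)=\mathbb E\big[(F(\theta^i)-F(\bar\theta^i))1_{\zeta>i}\mid\theta^0\big].
$$
Its $L^4$ norm is at most $2\|F\|_{L^8(\mu)}\mathbb P(\zeta>i)^{1/8}$, which is summable in $i$. Hence $\check F=\sum_{i\ge0}(\mathsf K^iF-\mu(F))$ satisfies $\|\check F\|_{L^4(\mu)}\lesssim\|F\|_{L^8(\mu)}$ and $\check F-\mathsf K\check F=F-\mu(F)$.

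Up to two boundary terms, $\sum_i(F(\theta^i)-\mu(F))$ is thus a martingale with increments $\check F(\theta^i)-\mathsf K\check F(\theta^{i-1})$. For a stationary chain, Burkholder's inequality gives
$$
\|\hat\mu(F)-\mu(F)\|_{L^4}\lesssim J_\ell^{-1/2}\|F\|_{L^8(\mu)}. \tag{4.6}
$$

*Step 3: one correction term.* Let $\ell\ge1$ and $F^\pm=(1+t)Q_\ell\pm(1-t)Q_{\ell-1}$. By H2 and H3, $\|F^+\|_{L^8(\mu)}\lesssim S$ and $\|F^-\|_{L^8(\mu)}\lesssim S4^{-\alpha\ell}$. Formula (3.1) reads
$$
Y_\ell=\frac{\mu(F^-)-\mu(t)\mu(F^+)}{1-\mu(t)^2},
$$
so $|Y_\ell|\lesssim S4^{-\alpha\ell}$. On the event $|\hat\mu(t)|\le1/2$, the same formula with $\hat\mu$ gives $\hat Y_\ell$, and hence
$$
|\hat Y_\ell-Y_\ell|\lesssim|(\hat\mu-\mu)(F^-)|+|\hat\mu(t)|\,|(\hat\mu-\mu)(F^+)|+S\,|(\hat\mu-\mu)(t)|.
$$
On the complement the error is $|Y_\ell|\lesssim S$, while $|(\hat\mu-\mu)(t)|\ge1/4$. So the inequality holds there too. For a stationary chain, (4.6) and Hölder's inequality give $\|\hat Y_\ell-Y_\ell\|_{L^2}\lesssim S4^{-\alpha\ell}J_\ell^{-1/2}$. By (4.6), this also holds for $\ell=0$ with $Y_0=\rho_0(Q_0)$.

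*Step 4: burn-in.* Couple the chain started at $X^0\sim q$ with a stationary chain $\bar\theta^i$. Each $\theta^i$ is either $\bar\theta^i$ or one of $X^0,\dots,X^\zeta$. By Wald's identity,
$$
\mathbb E|Q_j(\theta^i)|^4\le\mu(|Q_j|^4)+(1+\mathbb E\zeta)\,q(|Q_j|^4)\lesssim1,\qquad j=\ell-1,\ell.
$$
Since $|\hat Y_\ell|\le4\hat\mu(|Q_\ell|+|Q_{\ell-1}|)$, the estimators from the two chains are bounded in $L^4$. They coincide unless $\zeta>J_*$, which has probability $\lesssim J_*^{-8/\delta}$. For the actual chain we conclude that
$$
\|\hat Y_\ell-Y_\ell\|_{L^2}\lesssim S4^{-\alpha\ell}J_\ell^{-1/2}+J_*^{-2/\delta}. \tag{4.7}
$$

*Step 5: choice of inputs.* Choose $L$ with $4^{\alpha L}\asymp x$ and $\sum_{\ell>L}|Y_\ell|\le\varepsilon/2$. Put
$$
J_\ell=\lceil C_1x^2(\ell+1)^44^{-2\alpha\ell}\rceil,\qquad J_*=\lceil C_1\varepsilon^{-\delta}\rceil .
$$
As $L+1\lesssim\varepsilon^{-1}$, the errors (4.7) sum to at most $\varepsilon/2$ when $C_1$ is large. Minkowski's inequality gives the required accuracy. The cost is at most a constant times
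$$
\mathcal C_0\Big(\varepsilon^{-\delta}x^{\gamma'/\alpha}+x^2\sum_{\ell\le L}(\ell+1)^44^{(\gamma'-2\alpha)\ell}\Big).
$$
The sum is bounded if $\gamma'<2\alpha$. Otherwise it is $\lesssim(L+1)^5x^{\gamma'/\alpha-2}$, and $(L+1)^5\lesssim\varepsilon^{-\delta}$. ∎

The proof works equally for any refinement factor in place of 4. It applies to the setting of [1] as follows.

**Corollary 4.7.** *Consider any model with $\Phi_\ell\ge0$ and a cost of $O(R_\ell^\gamma)$ per sample. Suppose that, for all $p<\infty$, $\Phi,Q\in L^p(\pi)$ and*
$$
\|\Phi-\Phi_\ell\|_{L^p(\pi)}+\|Q-Q_\ell\|_{L^p(\pi)}=O(R_\ell^{-\alpha}).
$$
*With $q=\pi$ and a sufficiently large fixed $R_0$, the $\varepsilon$-cost is $O(\varepsilon^{-2}+\varepsilon^{-\gamma/\alpha-\delta})$ for every $\delta>0$.*

*Proof.* By Jensen's inequality $\pi(e^{-\Phi_\ell})\ge e^{-\pi(\Phi_\ell)}$, so the $w_\ell$ are uniformly bounded. Also $|t_\ell|\le|\Phi_\ell-\Phi_{\ell-1}|$, and $\rho_\ell(Q_\ell)\to\rho(Q)$ because $|e^{-\Phi}-e^{-\Phi_\ell}|\le|\Phi-\Phi_\ell|$. Theorem 4.6 applies with $S=1$. ∎

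These are the strong error estimates that underlie M1 and M2 in [1, 2], with $\alpha$ arbitrarily close to $1/d$ in dimension $d$. For $\gamma=1$ and $d\ge2$, the cost falls from $\varepsilon^{-d-1-\delta}$ to $\varepsilon^{-d-\delta}$. For fixed data, this gain is already known for reweighted estimators [3, 6, 7]. Our main result concerns growing $N$.

**Theorem 4.8 (main theorem).** *Consider the model of Section 2, with $1\le\gamma<2s$ and $0<\kappa<1-\gamma/(2s)$. There are $\delta,\tau>0$ and $\nu_0$ such that, for every $\nu\ge\nu_0$ and $K_0>0$, there are constants $C$ and $N_0$ with the following property.*

*Let $N\ge N_0$ and $|\theta^\dagger|_*\le K_0$. With probability at least $1-\exp(-N^{\tau/2})$ over the noise, and simultaneously for all $\varepsilon\in(0,1)$, Algorithm 1 with the choices (3.2) and (3.3) achieves*
$$
\mathbb E\big[(\hat Q-\rho(Q))^2\mid y\big]\le\varepsilon^2
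$$
*at a total cost of at most*
$$
C\,(N+N^{-\kappa}\varepsilon^{-2}).
$$
*Here $\rho$ is the posterior for the unscaled likelihood (2.3), the exact PDE and the untruncated prior. The inputs $L$, $J_\ell$ and $J_*$ do not depend on $y$ or $\theta^\dagger$.*

#### 4.2.2. Proof of validity of assumptions

Put $\tilde G=\sqrt n\,P(\tilde u-u^\dagger)$. We subtract $\frac12\|\eta\|^2$ from every misfit, which changes no probability measure. Then
$$
\Phi_\ell=\tfrac12\|G_\ell\|^2-(\eta,G_\ell),\qquad\tilde\Phi=\tfrac12\|\tilde G\|^2-(\eta,\tilde G). \tag{4.8}
$$
Define
$$
r=m^2,\qquad A=\{\theta:\ |\theta|_*\le r,\ \|G_0(\theta)\|\le r\}.
$$
We show that all the misfits nearly agree on $A$, and that the complement of $A$ is negligible in every moment.

**Proposition 4.9.** *On $A$ we have, for all $\ell\ge0$,*
$$
|Q_\ell-Q^\dagger|\preceq n^{-1/2},\qquad|\Phi_\ell-\Phi_{\ell-1}|\preceq n^{-\delta}4^{-(s-\tau)\ell}. \tag{4.9}
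$$
*Moreover, every $\Psi\in\{\tilde\Phi,\Phi_0,\Phi_1,\dots\}$ satisfies:*

- *(a) $|\Psi-\Phi_0|\le1$ on $A$.*
- *(b) $\Psi(\theta)\ge r^2/5$ if $|\theta|_*\le r$ and $\theta\notin A$.*
- *(c) $\Psi(\theta)\ge-C|\theta|_*$ if $|\theta|_*>r$.*

*Proof. Estimates on $A$.* For $|\theta|_*\le r$, Lemma 4.2(b) and (3.2) give
$$
\sqrt n\,\|u-u_\ell\|\preceq n^{-\delta}4^{-s\ell}. \tag{4.10}
$$
By (4.2), the left side is at most $1/2$. On $A$, therefore, $\|G_\ell\|$ and $\sqrt n\|P(u-u^\dagger)\|$ are at most $r+1$. Proposition 4.3 yields $\|g-g^\dagger\|_\infty\preceq n^{-1/2}$, and Lemma 4.2(b,c) gives the first bound in (4.9). The second follows from (4.8), (4.10), Lemma 4.4(c) and $M_\ell\lesssim m4^{\tau\ell}$. Summing it over the levels proves (a) for every $\Phi_\ell$.

By Lemmas 4.1 and 4.5, $\|g_m(\theta)-\hat g\|_\infty\preceq n^{-3/10}$ on $A$. Differentiating the Galerkin equations twice and using coercivity shows that $\mathcal U:C(\overline D)\to V$ has a second derivative that is bounded on bounded sets, uniformly in the mesh. Since $u_0=\mathcal U(g_m)$, Taylor's theorem gives
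$$
\sqrt n\,\|\tilde u-u_0\|_V\preceq n^{1/2-3/5}=n^{-1/10}.
$$
By (4.8), Lemma 4.4(a) and $(\eta,Pv)=(\eta,v)$, we get $|\tilde\Phi-\Phi_0|\preceq n^{-1/10}$ on $A$. This proves (a) for $\tilde\Phi$.

*The misfits $\Phi_\ell$ outside $A$.* Lemma 4.4(b) and Young's inequality give
$$
\Phi_\ell\ge\tfrac14\|G_\ell\|^2-Cr\qquad\text{for }|\theta|_*\le n. \tag{4.11}
$$
In case (b), $\|G_\ell\|\ge r-1$ by (4.10), so (4.11) proves the claim. It also proves (c) when $|\theta|_*\le n$. When $|\theta|_*>n$, use $\Phi_\ell\ge-\frac12\|\eta\|^2\ge-Cn$.

*The misfit $\tilde\Phi$ outside $A$.* Here we use that $\tilde\Phi$ is convex. By (4.10), $\|G_0(\theta^\dagger)\|\le1$. Thus $\theta^\dagger\in A$, and $|\tilde\Phi(\theta^\dagger)|\lesssim m$ by (a) and Lemma 4.4(b).

In case (b), the segment from $\theta^\dagger$ to $\theta$ contains a point $\theta'\in A$ with $\|G_0(\theta')\|=r$. By (a) and (4.11), $\tilde\Phi(\theta')\ge r^2/5\ge\tilde\Phi(\theta^\dagger)$. Convexity gives $\tilde\Phi(\theta)\ge r^2/5$.

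We now know that $\tilde\Phi\ge-Cr$ on the whole ball $|\theta|_*\le r$. In case (c), put $\lambda=r/(2|\theta|_*)$. The point $(1-\lambda)\theta^\dagger+\lambda\theta$ lies in this ball, so
$$
-Cr\le(1-\lambda)\tilde\Phi(\theta^\dagger)+\lambda\tilde\Phi(\theta).
$$
Dividing by $\lambda$ and using $|\tilde\Phi(\theta^\dagger)|\lesssim r$ proves (c). ∎

**Proposition 4.10.** *The assumptions of Theorem 4.6 hold with constants $K_p$ independent of $N$, and with*
$$
\alpha=s-\tau,\quad\gamma'=\gamma+\tau,\quad S=n^{-1/2+\delta},\quad Q_*=Q^\dagger,\quad\mathcal C_0\lesssim R_0^{\gamma+\tau}.
$$

*Proof. Normalising constants.* Put $Z=\int_Ae^{-\Phi_0}d\pi$, and consider
$$
E=\Big\{\theta:\ \max_{j\le m}|\theta_j-\theta_j^\dagger|\le n^{-1},\ \sum_{j>m}j^{-2}\theta_j^2\le4\Big\}.
$$
On $E$ we have $|\theta|_*\lesssim1$, and $\|G_0\|\le2$ by Lemma 4.2(d). Hence $E\subset A$ and $\Phi_0\lesssim m$ on $E$.

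The second condition in $E$ is independent of the first and has prior probability at least $1/2$, by Markov's inequality. Since $\sum_{j\le m}|\theta_j^\dagger|^2\le K_0^2m^2$, the first has probability at least $\exp(-C(m^2+m\log n))$. Therefore
$$
Z\ge e^{-Cr}. \tag{4.12}
$$

Let $\Psi$ be as in Proposition 4.9. For all $p\ge1$ and $p'\ge0$,
$$
\int_{A^c}\langle\theta\rangle^{p'}e^{-p\Psi}\,d\pi\lesssim e^{-r^2/5}. \tag{4.13}
$$
On $\{|\theta|_*\le r\}$ this follows from (b). On $\{|\theta|_*>r\}$, part (c) bounds the integrand by $Ce^{|\theta|_*^2/20}\le Ce^{-r^2/5}e^{|\theta|_*^2/4}$, and (2.4) applies.

By (a), (4.12) and (4.13), the constant $Z_\Psi=\int e^{-\Psi}d\pi$ lies in $[Z/3,3Z]$. The densities $\mathcal D_\Psi=e^{-\Psi}/Z_\Psi$ are thus comparable to one another on $A$, with absolute constants. Outside $A$ they satisfy
$$
\int_{A^c}\langle\theta\rangle^{p'}\mathcal D_\Psi^{\,p}\,d\pi\lesssim e^{Cpr-r^2/5}\lesssim e^{-r^2/6}. \tag{4.14}
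$$
The right side decays faster than any power of $n$. Note that $d\mu_\ell/d\pi$ is a convex combination of $\mathcal D_{\Phi_\ell}$ and $\mathcal D_{\Phi_{\ell-1}}$.

*H1.* On $A$, the inequality $q\ge\tilde\rho/2$ gives $w_\ell\lesssim1$. Outside $A$, the inequality $q\ge\pi/2$ gives $w_\ell\le2\,d\mu_\ell/d\pi$. So (4.14) with exponent $p+1$ bounds $\int_{A^c}w_\ell^p\,d\mu_\ell$.

*H2.* On $A$, use (4.9) and (4.2). Everywhere we have $|Q_j-Q^\dagger|\lesssim\langle\theta\rangle^c$. By (4.14), the $L^p$ norms of $Q_j-Q^\dagger$ under $\mu_\ell$ and $\tilde\rho$ are $\lesssim S$. Under $\pi$ they are bounded, by (2.4).

*H3.* Since $\|G_\ell\|+\|\eta\|\lesssim\sqrt n$, Lemma 4.2(b) gives the global bound $|t_\ell|\lesssim n\langle\theta\rangle^c4^{-s\ell}$. Using (4.9) on $A$ and (4.14) outside $A$, we obtain
$$
\|t_\ell\|_{L^p(\mu_\ell)}\lesssim n^{-\delta/2}4^{-(s-\tau)\ell}.
$$
For $p=1$ and large $N$, this gives $|\mu_\ell(t_\ell)|\le1/4$. Similarly, $|Q_\ell-Q_{\ell-1}|\lesssim\langle\theta\rangle^cR_\ell^{-s}$ and $\|\langle\theta\rangle^c\|_{L^p(\mu_\ell)}\preceq1$. Hence $\|Q_\ell-Q_{\ell-1}\|_{L^p(\mu_\ell)}\lesssim S4^{-s\ell}$.

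*H4 and convergence.* By Subsection 3.2, one step costs $O(m^2+M_\ell R_\ell+R_\ell^\gamma)=O(R_\ell^{\gamma+\tau})$. Finally, $\rho_\ell(Q_\ell)\to\rho(Q)$ by Lemma 4.2(b) and dominated convergence, as $e^{-\Phi_\ell}\le e^{\|\eta\|^2/2}$. ∎

*Proof of Theorem 4.8.* We work on the event of Lemma 4.4, which does not depend on $\varepsilon$. By (3.2) and (4.1),
$$
R_0^{\gamma+\delta}\lesssim n^{1-\kappa-3\delta}.
$$

Restricting the data and computing $\bar Py$ cost $O(N)$. The entries of the pilot problem are integrals of piecewise polynomials over $O(n^{9/10})$ cells, so assembling and solving it costs $\preceq n^{9/10}$. Constructing $\tilde\rho$ costs $\preceq R_0^\gamma$. By (4.2), the whole setup costs $O(N)$.

Now apply Theorem 4.6 with Proposition 4.10. We have $\varepsilon^{-\delta}\le(x/S)^\delta\le n^\delta x^\delta$, and $\gamma'/\alpha+\delta\le2$ by (4.1). The sampling cost is therefore at most a constant times
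$$
R_0^{\gamma+\delta}n^\delta x^2\lesssim n^{1-\kappa-2\delta}\big(1+n^{-1+2\delta}\varepsilon^{-2}\big)\lesssim N+N^{-\kappa}\varepsilon^{-2}.\qquad∎
$$

#### 4.2.3. A lower bound

For $\varepsilon\ge N^{-(1+\kappa)/2}$, the cost in Theorem 4.8 is $O(N)$. Already at $\varepsilon=N^{-1/2}$, no method can do substantially better.

**Proposition 4.11.** *Let $\delta>0$ be arbitrarily small, with $\nu$ and $N$ correspondingly large. Suppose that $Q$ is not constant on $\{|\theta|_*\le K_0\}$. Consider a randomised algorithm that inspects at most $N'$ pixels, possibly adaptively. If for every truth in this ball it returns $\rho(Q)$ to within $N^{-1/2}$ with probability at least $3/4$, then $N'\gtrsim N^{1-3\delta}$.*

*Proof.* By H3, $\rho_\ell\le\frac83\mu_\ell$. On the event of Lemma 4.4, H2 thus gives $|\rho(Q)-Q^\dagger|\lesssim S$. So for some constant $C_2$, the output is within $C_2S$ of $Q^\dagger$ with probability at least $2/3$.

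Join two points of the ball at which $Q$ differs, and cut the segment into $\asymp S^{-1}$ equal parts. With a suitable constant, one part has endpoints $\theta,\theta'$ such that
$$
|Q(\theta)-Q(\theta')|\ge3C_2S,\qquad|\theta-\theta'|_*\lesssim S.
$$
The laws of the output under these two truths have total variation distance at least $1/3$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $2/9$.

By Lemma 4.2(c) and the embedding $V\subset L^{2/\delta}$, every pixel average of $u(\theta)-u(\theta')$ is $\lesssim N^{\delta/2}S$. The chain rule bounds the divergence by $CN'N^\delta S^2\lesssim N'N^{3\delta-1}$, which proves the claim. ∎

## 5. Conclusion

For the clamped beam with full-field data, multilevel MCMC does not require a scaled likelihood. Expectations under the exact posterior can be computed to any accuracy at cost $O(N+N^{-\kappa}\varepsilon^{-2})$. Exact restriction of the data makes coarse likelihoods cheap, and a single linearisation gives a proposal that follows the concentrating posterior. Mixing this proposal with the prior controls the tails, so the accuracy can be arbitrarily small.

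The result is asymptotic. We have not made the thresholds $\nu_0$ and $N_0$ explicit, and we report no numerical experiments. For observations on the edges only, or for rough priors, Proposition 4.3 is unavailable. Corollary 4.7 still applies there whenever its strong error estimates hold, but we do not obtain a bound uniform in $N$ for the unscaled posterior.
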